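# PSEUDOTANGENT CONES, VISIBILITY AND CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Introduction and preliminaries.** Pseudoconvexity of a constraint set is the hypothesis under which Guignard [10] proved first order optimality conditions to be sufficient. It asks that the set $A$ lie in $a+P(A,a)$, where $P(A,a)$ is the closed convex hull of the tangent cone at $a$. Borwein and O'Brien [3, Theorem 1] showed that

$$\bigcap_{a\in A}\bigl(a+P(A,a)\bigr)\subset A \tag{$*$}$$

when $A$ is weakly compact in a normed space, or weak\* closed in a dual space with an equivalent smooth norm. Such a set is therefore convex if it is pseudoconvex at every point.

Borwein [2] connected $(*)$ with the star of $A$, and Borwein and Strojwas [5] pursued the subject by proximal methods. The smooth variational principles of Borwein and Preiss [4] and of Deville, Godefroy and Zizler [6], together with Fabian's theorem [8], give $(*)$ for all closed sets in smooth spaces and in Asplund spaces. Jourani and Zakaryan [12] treat pseudoconvexity when $X\times X$ is trustworthy for a bornological subdifferential. These results for general closed sets rest on a differentiability property of the space, and without one $(*)$ can fail.

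We prove an alternative which holds for every closed set $A$ in every Banach space. Either the left side of $(*)$ is exactly the star of $A$, or $A$ contains a Cantor set no two points of which are joined by a segment in $A$. The Cantor set can be chosen to avoid any countable family of "tame" subsets of $A$. Tame sets include the weakly compact sets, the weak\* compact sets, the closed sets of nonnegative measures, and the closed subsets of smooth or Asplund subspaces.

In particular, $(*)$ holds for a norm closed set which is

- a weak\* $F_\sigma$ subset of an arbitrary dual space,
- a union of fewer than $\mathfrak c=2^{\aleph_0}$ convex sets, or
- a set of finite nonnegative measures, with the total variation norm.

The same method covers closed unions of fewer than $\mathfrak d$ weakly compact sets, where $\mathfrak d$ is the dominating number. For closed countable unions of convex, weakly compact or weak\* compact sets we also obtain a metric form of $(*)$.

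Examples show that $\mathfrak c$ and $\mathfrak d$ are best possible, that $F_\sigma$ cannot be replaced by $G_\delta$, and that a bounded weakly closed pseudoconvex subset of a Banach space need not be convex.

## 1. Definitions.

Throughout, $X$ is a real Banach space and $A$ is a nonempty closed subset of $X$. Topological terms refer to the norm unless they are qualified.

**Definition 1.** The *tangent cone* $T(A,a)$ at $a\in A$ consists of all limits $\lim t_n(a_n-a)$ with $t_n\ge0$, $a_n\in A$ and $a_n\to a$. Its closed convex hull is the *pseudotangent cone* $P(A,a)$. We put

$$Q(A)=\bigcap_{a\in A}\bigl(a+P(A,a)\bigr),$$

and call $A$ *pseudoconvex* if $A\subset Q(A)$.

**Definition 2.** Two points *see each other* via $A$ if the segment joining them lies in $A$. The set of points which see every point of $A$ is $\operatorname{star}A$. A subset of $A$ is *visually independent* if no two distinct points of it see each other via $A$.

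Always $\operatorname{star}A\subset A\cap Q(A)$. So the equality $Q(A)=\operatorname{star}A$ implies $(*)$, and it implies that $A$ is convex if it is pseudoconvex.

**Definition 3.** A functional $f\in X^*$ is a *normal* to $A$ at $a$ if $f\le0$ on $T(A,a)$. It is a *Fréchet normal* if $f(x-a)\le o(\|x-a\|)$ as $x\to a$ in $A$.

By separation, $y\notin a+P(A,a)$ if and only if $f(y-a)>0$ for some normal $f$ at $a$. Suppose that a convex Lipschitz function $G$ has a local minimum over $A$ at $a$ and is Gâteaux (Fréchet) differentiable there. Then $f=-G'(a)$ is a normal (Fréchet normal), and

$$f(y-a)\ge G(a)-G(y)\qquad(y\in X). \tag{1}$$

**Definition 4** (cf. Ioffe [11]). A Banach space $Y$ is a *subdifferentiability space* if, for every lower semicontinuous $u:Y\to(-\infty,+\infty]$, there is a dense set of points $x$ in $\{u<\infty\}$ at which some $f\in Y^*$ satisfies

$$f(h)\le\liminf_{s\downarrow0,\ k\to h}\frac{u(x+sk)-u(x)}{s}\qquad(h\in Y). \tag{2}$$

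Spaces with a Gâteaux smooth norm [4], spaces with a Lipschitz Gâteaux smooth bump [6] and Asplund spaces [8] have this property. So do the trustworthy spaces considered in [12].

**Definition 5.** A nonempty closed set $S\subset X$ is *tame* if it is of one of the following types.

(a) $S$ is convex.

(b) $S$ is $\sigma(X,Z)$-compact for some subspace $Z\subset X^*$ such that $\|x\|=\sup\{f(x):f\in Z,\ \|f\|\le1\}$ for all $x\in X$.

(c) $X$ is a closed subspace of the finite signed measures on a measurable space $\Omega$, with the total variation norm, and there is a finite signed measure $w$ with $x\ge w$ for all $x\in S$.

(d) $S$ lies in a translate of a closed subspace of $X$ which is a subdifferentiability space.

Type (b) includes weakly compact sets and weak\* compact subsets of dual spaces. Each type is preserved by translations and by nonempty intersections with closed balls.

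**Remark.** The tangent and pseudotangent cones of a complete subset of a normed space can only grow on passing to the completion. Hence $Q(A)=\operatorname{star}A$ holds in the normed space if it holds in the completion.

## 2. Visibility and pseudoconvexity.

For $p\in X$ and $r>0$ put

$$g_{p,r}(x)=\min_{0\le t\le1}\bigl(\|x-(1-t)p\|-rt\bigr).$$

This function is convex and $1$-Lipschitz, with $g_{p,r}(p)\le0$ and $g_{p,r}(0)\le-r$.

Our first proposition iterates Ekeland's principle [7] in the manner of [4], but the smooth perturbations are supplied by the set rather than by the space. Its convex antecedents are the theorems of Bishop and Phelps [1] and Phelps [16].

**Proposition 1.** *Let $S$ be bounded and of type* (a), (b) *or* (c). *Let $g=g_{p,r}$, let $\varepsilon>0$, and let $b\in S$ satisfy $g(b)<\inf_Sg+\varepsilon^2$. Then there is a convex, $(1+2\varepsilon)$-Lipschitz, Gâteaux differentiable function $G$ on $X$ which attains its minimum over $S$ at a point $a$ with $\|a-b\|\le2\varepsilon$, and which satisfies*

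$$G(b)=g(b),\qquad G(0)\le-r+\varepsilon^2+2\varepsilon\|b\|.$$

*For types* (a) *and* (b), *$G$ can be taken Fréchet differentiable.*

**Proof.** Let $\mathcal F$ be the following class of functions on $X$:

- in case (a), the continuous affine functions;
- in case (b), the convex Lipschitz Fréchet differentiable functions which are $\sigma(X,Z)$-continuous;
- in case (c), the convex Lipschitz Gâteaux differentiable functions.

Each class contains $0$ and is closed under addition. Consider a function

$$q(x)=\lambda\min_{0\le t\le1}\bigl(\|x-z_t\|-\rho t\bigr),\qquad z_t=(1-t)z_0+tz_1,$$

with $z_0,z_1\in X$, $\lambda>0$ and $\rho\ge0$. Both $g$ and the functions $\lambda\|\cdot-z\|$ have this form. Since $q$ is $\lambda$-Lipschitz, so is every finite convex minorant of $q$. We claim that for $\varphi\in\mathcal F$ and $\delta>0$ there is $\psi\in\mathcal F$ with

$$\psi\le q,\qquad \inf_S(\varphi+\psi)>m-\delta,\quad\text{where } m=\inf_S(\varphi+q). \tag{3}$$

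In case (a), the sandwich theorem gives a continuous affine $\psi\le q$ with $\psi\ge m-\varphi$ on $S$.

In case (b), $q$ is convex and $\sigma(X,Z)$-lower semicontinuous, so it is the supremum of its $\sigma(X,Z)$-continuous affine minorants. By compactness, finitely many of these, $l_1,\dots,l_k$, satisfy $\varphi+\max_i l_i>m-\delta/2$ on $S$. The function

$$\psi=\eta\log\Bigl(\frac1k\sum_{i=1}^k e^{l_i/\eta}\Bigr)$$

belongs to $\mathcal F$ and lies between $\max_i l_i-\eta\log k$ and $\max_i l_i$. It satisfies (3) for small $\eta>0$.

In case (c), put $\mu=|z_0|+|z_1|+|w|$. Write the Lebesgue decomposition of $x$ as $x=u_x\mu+x^s$; it is linear in $x$. Define

$$N(x)=\int\bigl(\sqrt{\eta^2+u_x^2}-\eta\bigr)\,d\mu+x^s(\Omega).$$

Then $N$ is convex, $N\le\|\cdot\|$, and $N$ is Gâteaux differentiable by dominated convergence. For $x\in S$ we have $x^s\ge0$, and so $N(x-z_t)\ge\|x-z_t\|-\eta\mu(\Omega)$. Hence the convex function

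$$\psi(x)=\lambda\min_{0\le t\le1}\bigl(N(x-z_t)-\rho t\bigr)$$

satisfies (3) for small $\eta$. At each point it is touched from above by a Gâteaux differentiable function, so it is Gâteaux differentiable. This proves the claim.

By (3) choose $\varphi_0\in\mathcal F$ with $\varphi_0\le g$ and $\inf_S\varphi_0>g(b)-\varepsilon^2$. Put $b_0=b$ and $\lambda_n=2^{-n}\varepsilon$. Suppose that $\varphi_n\in\mathcal F$ and $b_n\in S$ satisfy

$$\varphi_n(b_n)<\inf_S\varphi_n+\lambda_n^2, \tag{4}$$

as they do for $n=0$. Ekeland's principle gives a point $b_{n+1}\in S$, with $\|b_{n+1}-b_n\|\le\lambda_n$, which minimizes $\varphi_n+\lambda_n\|\cdot-b_{n+1}\|$ over $S$. By (3) there is $\psi_n\in\mathcal F$ with

$$\psi_n\le\lambda_n\|\cdot-b_{n+1}\|,\qquad \inf_S(\varphi_n+\psi_n)>\varphi_n(b_{n+1})-\lambda_{n+1}^2.$$

Then $-\lambda_{n+1}^2<\psi_n(b_{n+1})\le0$, and (4) holds at stage $n+1$ for $\varphi_{n+1}=\varphi_n+\psi_n$.

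The points $b_n$ converge to some $a\in S$ with $\|a-b\|\le2\varepsilon$. Since $\psi_n$ is $\lambda_n$-Lipschitz, $\sum\psi_n$ converges uniformly on bounded sets to a convex $2\varepsilon$-Lipschitz function $\Psi$. The tails of the series have arbitrarily small Lipschitz constants, so $\Psi$ is differentiable in the same sense as its terms. Letting $n\to\infty$ in (4) shows that $a$ minimizes $\varphi_0+\Psi$ over $S$.

Let $G$ be $\varphi_0+\Psi$ plus the constant which makes $G(b)=g(b)$. Then

$$G(0)\le g(b)+\varphi_0(0)-\varphi_0(b)+2\varepsilon\|b\|\le-r+\varepsilon^2+2\varepsilon\|b\|.\qquad\square$$

Next we examine the part of a set which faces the origin. Fix $0<\theta<1$. For a closed set $S$ let

$$\tau_S(x)=\min\{t\in[\theta,1]:tx\in S\},$$

with $\min\emptyset=+\infty$. By compactness of $[\theta,1]$, the function $\tau_S$ is lower semicontinuous. Put

$$\widehat S=\{\tau_S\le1\},\qquad F(S)=\{\tau_S=1\},\qquad \pi_S(x)=\tau_S(x)x\quad(x\in\widehat S).$$

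Then $F(S)\subset S\subset\widehat S$, the set $\widehat S$ is closed, and $F(S)$ is a $G_\delta$ set not containing $0$. We shall repeatedly use the following fact.

(5) *If $x\to a\in F(S)$ with $x\in\widehat S$, then $\tau_S(x)\to1$, $\pi_S(x)\to a$, and eventually $\pi_S(x)\in F(S)$.*

The first two assertions follow from lower semicontinuity. They give $\tau_S(\pi_Sx)\to1$, so eventually $t=\tau_S(x)\tau_S(\pi_Sx)\ge\theta$. Since $tx\in S$, the minimality of $\tau_S(x)$ then forces $\tau_S(\pi_Sx)=1$.

**Proposition 2.** *If $S$ is tame, the points $a\in F(S)$ at which $S$ has a normal $f$ with $f(a)<0$ are dense in $F(S)$.*

**Proof.** Let $p\in F(S)$. Suppose first that $S$ is of type (a), (b) or (c), and put

$$S'=\{x\in S:\|x-p\|\le(1-\theta)\|p\|\}.$$

For small $r>0$ take $g=g_{p,r}$ and $\varepsilon=r^2$. Choose $b_r\in S'$ with $g(b_r)\le0$ and $g(b_r)<\inf_{S'}g+\varepsilon^2$. If $t_r$ attains the minimum defining $g(b_r)$, then

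$$\|b_r-(1-t_r)p\|\le r,\qquad g(b_r)\ge-rt_r.$$

Any cluster point $t$ of $t_r$ as $r\downarrow0$ satisfies $(1-t)p\in S'$. Hence $1-t\ge\theta$, and $t=0$ because $p\in F(S)$. Thus $t_r\to0$ and $b_r\to p$.

Apply Proposition 1 to $S'$, $g$ and $b_r$, obtaining $G_r$ and $a_r$. Then $a_r\to p$, and

$$G_r(a_r)\ge-rt_r-O(r^2),\qquad G_r(0)\le-r+O(r^2).$$

For small $r$, therefore, $G_r(0)<G_r(a_r)$ and $a_r$ is a local minimizer of $G_r$ over $S$. By (1), the normal $f=-G_r'(a_r)$ satisfies $f(a_r)<0$. Also $\pi_S(a_r)\in S'$ for small $r$, by (5), while convexity gives $G_r(ta_r)<G_r(a_r)$ for $0\le t<1$. Hence $\tau_S(a_r)=1$, that is, $a_r\in F(S)$.

Now let $S\subset x_0+Y$, where $Y$ is a closed subspace and a subdifferentiability space. If $x_0\notin Y$, a functional which vanishes on $Y$ and equals $-1$ at $x_0$ serves at every point of $S$.

Otherwise $\widehat S\subset Y$. Choose $x\in\widehat S$ near $p$, and $f\in Y^*$, satisfying (2) for $u=\tau_S|_Y$. By (5) we may assume that $t=\tau_S(x)>\theta$, and that $a=tx$ belongs to $F(S)$ and is as near to $p$ as we wish. If $a+s_nh_n\in S$ with $s_n\downarrow0$ and $h_n\to h$, then $u(x+s_nh_n/t)\le t=u(x)$, so $f(h)\le0$. Also $u((1+s)x)\le t/(1+s)$ for small $s>0$, so $f(x)\le-t$. Any continuous linear extension of $f$ to $X$ is the required normal. $\square$

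A normal to a subset of $A$ need not be a normal to $A$. The next proof shows that the normals just found do pass to $A$ when the subset contains an open part of $F(A)$.

**Proposition 3.** *Suppose that $0\in Q(A)$, and let $V$ be a nonempty relatively open subset of $F(A)$. Then*

(i) *no tame subset of $A$ contains $V$;*

(ii) *some two points of $V$ do not see each other via $A$.*

**Proof.** Fix $p\in V$. By (5) there is a closed ball $B$ centred at $p$ with $\pi_A(\widehat A\cap B)\subset V$. If (i) or (ii) fails, we shall find $a\in A$ and a normal $f$ to $A$ at $a$ with $f(a)<0$. This contradicts $0\in Q(A)$.

(i) Suppose that $V\subset S\subset A$ with $S$ tame. Then $p\in F(S)$. Proposition 2 gives $a\in F(S)\cap\operatorname{int}B$ and a normal $f$ to $S$ at $a$ with $f(a)<0$. Since $\pi_A(a)\in V\subset S$ and $a\in F(S)$, we have $a\in F(A)$.

Let $h=\lim t_n(x_n-a)$, with $t_n\ge0$, $x_n\in A$ and $x_n\to a$. The points $\pi_A(x_n)$ lie in $S$ for large $n$, and they tend to $a$ by (5). Put $s_n=t_n(1-\tau_A(x_n))\ge0$, and pass to a subsequence along which $s_n/(1+s_n)\to\beta\in[0,1]$. Then

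$$\frac{t_n}{1+s_n}\bigl(\pi_A(x_n)-a\bigr)=\frac{t_n(x_n-a)-s_nx_n}{1+s_n}\longrightarrow(1-\beta)h-\beta a.$$

The limit belongs to $T(S,a)$, so $(1-\beta)f(h)\le\beta f(a)$. As $f(a)<0$, this forces $\beta<1$ and $f(h)\le0$. Thus $f$ is a normal to $A$ at $a$.

(ii) Suppose that all points of $V$ see each other. We show that the closed set $C=\widehat A\cap B$ is convex. Two points of $C$ have the form $sv$ and $s'v'$, with $v,v'\in V$ and $s,s'\in[1,1/\theta]$. A convex combination of them has the form $s''v''$, with $s''\in[1,1/\theta]$ and $v''\in[v,v']\subset A$. It therefore lies in $\widehat A$, and it also lies in $B$.

Since $A$ is closed and $p\in F(A)$, there is $\theta'<\theta$ such that $tp\notin A$ for $\theta'\le t<1$. Hence $tp\notin C$ for $t<1$ close to $1$. By convexity the same holds for all $0\le t<1$, so $p\in F(C)$.

By Proposition 2 and (5), there is a point $a\in F(C)$, with $a$ and $\pi_A(a)$ in $\operatorname{int}B$, at which $C$ has a normal $f$ with $f(a)<0$. Now $\pi_A(a)\in A\cap B\subset C$ and $a\in F(C)$, so $a=\pi_A(a)\in A$. The inclusion $A\cap B\subset C$ also shows that $f$ is a normal to $A$ at $a$. $\square$

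We can now prove the main result.

**Theorem 1.** *Let $A$ be a nonempty closed subset of a Banach space, and let $\{S_n\}$ be a countable, possibly empty, family of tame subsets of $A$. Then either*

$$\bigcap_{a\in A}\bigl(a+P(A,a)\bigr)=\operatorname{star}A,$$

*or $A\setminus\bigcup_nS_n$ contains a homeomorphic copy of the Cantor set no two distinct points of which see each other via $A$. In particular, the second alternative holds whenever $A$ is pseudoconvex and not convex.*

**Proof.** If the equality fails, we may translate so that $0\in Q(A)\setminus\operatorname{star}A$. Since $A$ is closed, there are $b\in A$ and $0<s<1$ with $sb\notin A$. Let $t$ be the least number in $[s,1]$ with $tb\in A$, and take $\theta=s/t$. Then $tb\in F(A)$. Thus $F=F(A)$ is a nonempty $G_\delta$ subset of $X$, and we give it a compatible complete metric.

By Proposition 3(i), each $S_n\cap F$ is closed and nowhere dense in $F$. By Proposition 3(ii), each nonempty open subset of $F$ contains two points which do not see each other. Since $A$ is closed, this remains true when the two points are moved slightly.

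We now use the familiar construction of Mycielski [14]. Starting with $V_\emptyset=F$, choose nonempty open sets $V_\sigma\subset F$, indexed by finite sequences of zeros and ones, such that for $\sigma$ of length $n-1$:

- $V_{\sigma0}$ and $V_{\sigma1}$ have diameter at most $2^{-n}$, and their closures in $F$ lie in $V_\sigma\setminus S_n$ (take $S_n=\emptyset$ if it is not defined);
- no point of $V_{\sigma0}$ sees a point of $V_{\sigma1}$.

The sets $V_{\sigma0}$ and $V_{\sigma1}$ are disjoint, since every point of $A$ sees itself. Hence $\bigcap_n\bigcup_{|\sigma|=n}V_\sigma$ is the required Cantor set. $\square$

**Corollary 1.** *For a nonempty closed subset $A$ of a Banach space $X$, each of the following conditions implies that $Q(A)=\operatorname{star}A$, and hence that $A$ is convex if it is pseudoconvex.*

(i) *$A$ is the union of countably many tame sets and fewer than $\mathfrak c$ convex sets.*

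(ii) *$X$ is the dual of a normed space and $A$ is a weak\* $F_\sigma$ set.*

(iii) *$X$ is the space of finite signed measures on a measurable space, and $A$ consists of nonnegative measures.*

(iv) *Every visually independent subset of $A$ has cardinality less than $\mathfrak c$.*

**Proof.** A Cantor set has $\mathfrak c$ points, and a convex subset of $A$ contains at most one point of a visually independent set. This gives (i) and (iv). In (ii), $A$ is a countable union of weak\* compact sets. In (iii), $A$ is tame. $\square$

With the Remark in Section 1, this contains Theorems 1 and 2 of [3]. Taking $A$ itself of type (d) recovers the known results for smooth, Asplund and trustworthy spaces. Condition (iv) is strictly weaker than being a countable union of convex sets, by an example of Kojman, Perles and Shelah [13].

Recall that $\mathfrak d$ is the least cardinality of a family $D\subset\mathbb N^{\mathbb N}$ such that every element of $\mathbb N^{\mathbb N}$ is pointwise majorized by a member of $D$. One has $\aleph_1\le\mathfrak d\le\mathfrak c$. Replacing the Cantor scheme by a scheme of Hurewicz's kind gives a further consequence of Proposition 3.

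**Corollary 2.** *If a nonempty closed subset $A$ of a Banach space is the union of fewer than $\mathfrak d$ weakly compact sets, then $Q(A)=\operatorname{star}A$.*

**Proof.** Suppose not, and take $F$ as in the proof of Theorem 1. Every nonempty open $V\subset F$ contains a sequence with no weak cluster point in $A$. Otherwise, by the Eberlein–Šmulian theorem, the weak closure of $V$ would be weakly compact and each of its points would be the weak limit of a sequence in $V$. That closure would then lie in $A$, contrary to Proposition 3(i).

Define nonempty open sets $V_\sigma\subset F$, indexed by finite sequences of natural numbers, starting with $V_\emptyset=F$. Given $V_\sigma$, choose such a sequence $(x_n)$ in it. Let $V_{\sigma n}$ be an open neighbourhood of $x_n$ whose closure in $F$ lies in $V_\sigma$, and whose diameter is at most $2^{-|\sigma|-n}$ both in norm and in the complete metric.

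A weakly compact set $K\subset A$ meets only finitely many $V_{\sigma n}$ for each $\sigma$, since otherwise $(x_n)$ would have a weak cluster point in $K$. So the tree $\{\sigma:V_\sigma\cap K\ne\emptyset\}$ has finite levels, and all its infinite branches are majorized by a single $\alpha_K\in\mathbb N^{\mathbb N}$.

For every $\alpha\in\mathbb N^{\mathbb N}$ the sets $V_{\alpha|k}$ have a common point. This point belongs to one of the given weakly compact sets $K$, and then $\alpha\le\alpha_K$. This contradicts the definition of $\mathfrak d$. $\square$

When only types (a) and (b) occur, the normals can be taken to be Fréchet normals, and their size can be controlled. We write $d(y,M)$ for the distance from $y$ to $M$.

**Theorem 2.** *Let $A$ be a nonempty closed subset of a Banach space which is a countable union of sets, each of type* (a) *or* (b). *Let $y\notin\operatorname{star}A$, and let $r=0$ or $0<r<d(y,A)$. Then there are $a\in A$ and a Fréchet normal $f$ to $A$ at $a$ with $f(y-a)>r\|f\|$. Consequently*

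$$d(x,A)\le\sup_{a\in A}d\bigl(x,\,a+P(A,a)\bigr)\qquad\text{for every }x\in X. \tag{6}$$

**Proof.** Assume $y=0$. Let $E$ be the set of points $b\in A$ at which some convex $1$-Lipschitz function $H$, with $H(b)-H(0)>r$, has a local minimum over $A$.

We first show that $E\neq\emptyset$. Suppose $r<d(0,A)$. For $\eta>0$, Ekeland's principle gives $b\in A$ which minimizes $H=(\|\cdot\|+\eta\|\cdot-b\|)/(1+\eta)$ over $A$. For small $\eta$,

$$H(b)-H(0)=\frac{1-\eta}{1+\eta}\|b\|>r.$$

Suppose instead that $r=0$. Corollary 1 gives $b\in A$ with $-b\notin T(A,b)$. For some $\kappa>0$ we have $g_{b,\kappa}\ge0$ on $A$ near $b$. Otherwise there would be $x_n\to b$ in $A$ and $t_n>0$ with $\|x_n-(1-t_n)b\|<t_n/n$, whence $(x_n-b)/t_n\to-b$. So $H=g_{b,\kappa}$ shows that $b\in E$.

Baire's theorem, applied to the closure of $E$, gives an open set $U$ and a set $S\subset A$ of type (a) or (b) with

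$$\emptyset\ne E\cap U\subset S.$$

Fix $b\in E\cap U$ and a corresponding $H$, normalized so that $H(b)=0$. Put $R=-H(0)$ and choose $s$ with $r<s<R$. Let $B\subset U$ be a closed ball centred at $b$, of radius $\delta<s-r$, such that $H\ge0$ on $A\cap B$.

For $x\in A\cap B$ and $0\le t\le1$, write $D=\|x-(1-t)b\|$. Then

$$0\le H(x)\le H((1-t)b)+D\le-tR+D.$$

Hence $D-st\ge(1-s/R)D$ and $\|x-b\|\le(1+\|b\|/R)D$. With $g=g_{b,s}$ and $c=(R-s)/(R+\|b\|)\in(0,1)$, it follows that

$$g(b)=0,\qquad g(x)\ge c\|x-b\|\quad(x\in A\cap B). \tag{7}$$

Apply Proposition 1 to $S\cap B$, $g$ and $b$, obtaining $G$ and $a$. Below, $O(\varepsilon)$ denotes quantities whose bounds depend only on $\|b\|$ and $\delta$. We have

$$-O(\varepsilon)\le G(a)\le0,\qquad g(a)\le2\varepsilon,\qquad G(0)\le-s+O(\varepsilon).$$

Put $H_1=\max(G,\,g-c\delta/2)$. For small $\varepsilon$, the point $a$ is interior to $B$ and $H_1=G$ near $a$.

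We claim that, for small $\varepsilon$, the point $a$ minimizes $H_1$ over $A\cap B$. If it does not, Ekeland's principle gives $x\in A\cap B$, with $H_1(x)<H_1(a)\le0$, which minimizes $H_2=H_1+\varepsilon\|\cdot-x\|$ over $A\cap B$. By (7), $\|x-b\|<\delta/2$, so $x$ is a local minimizer of $H_2$ over $A$. The function $H_2$ is convex and $(1+3\varepsilon)$-Lipschitz. Since $H_2(x)\ge-\delta/2$ by (7), we have for small $\varepsilon$

$$H_2(x)-H_2(0)\ge s-\delta/2-O(\varepsilon)>r(1+3\varepsilon).$$

Thus $x\in E\cap U\subset S$. But then $H_1(x)\ge G(x)\ge G(a)=H_1(a)$, a contradiction.

So $G$ has a local minimum over $A$ at $a$, and $f=-G'(a)$ is a Fréchet normal. By (1), for small $\varepsilon$,

$$f(-a)\ge G(a)-G(0)\ge s-O(\varepsilon)>r(1+2\varepsilon)\ge r\|f\|.$$

Finally, $f\le0$ on $P(A,a)$, so $d(y,a+P(A,a))>r$. Letting $r\uparrow d(y,A)$ gives (6) at every point outside $A$, and (6) is trivial on $A$. $\square$

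Each function $d(\cdot,a+P(A,a))$ is convex. So (6) shows that a nearly pseudoconvex set of this kind is nearly convex.

**Corollary 3.** *Let $A$ be as in Theorem 2. If $d(b-a,P(A,a))\le\Delta$ for all $a,b\in A$, then $d(x,A)\le\Delta$ for every $x$ in the closed convex hull of $A$.*

We end with two examples which mark the limits of these results. The first uses only the classical fact that the norm of $\ell_1(\omega_1)$ is nowhere smooth.

**Example 1.** *In $X=\ell_1(\omega_1)=c_0(\omega_1)^*$, the closed set $A=\{x:\|x\|\ge1\}$ has $Q(A)=X$ and $\operatorname{star}A=\emptyset$. It is a weak\* $G_\delta$ set. It is also a union of $\mathfrak c$ convex sets, a union of $\aleph_1$ tame sets, and a union of $\mathfrak d$ norm compact sets.*

**Proof.** Given $a\in A$ and $h\in X$, choose $\gamma$ outside the supports of both. Then $a+t(h\pm\|h\|e_\gamma)\in A$ for all $t>0$, so $h\in P(A,a)$. No $a\in A$ sees $-a$. Also $A=\bigcap_n\{x:\|x\|>1-1/n\}$, and each of these sets is weak\* open.

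The set $A$ has $\mathfrak c$ points. It is the union of the separable closed sets $A\cap\ell_1(\alpha)$, $0<\alpha<\omega_1$, which are of type (d). Each of these is a continuous image of $\mathbb N^{\mathbb N}$, and so is a union of $\mathfrak d$ compact sets. $\square$

Borwein and O'Brien built bounded, weakly closed, disconnected pseudoconvex sets in an incomplete normed space and in a Fréchet space, using convex sets without support points. The Bishop–Phelps theorem rules out that construction in a Banach space, but such sets exist there nonetheless. In the next example each block of coordinates destroys the normals coming from the earlier blocks, an idea suggested by Peck's product construction [15].

**Example 2.** *Let $X$ be the $c_0$-sum or the $\ell_1$-sum of a sequence of copies of $\ell_1(\omega_1)$. There is a weakly closed disconnected set $A\subset X$ with $P(A,a)=X$ for all $a\in A$. In the $c_0$-sum, $A$ is bounded.*

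The $\ell_1$-sum is isometric to the dual space $\ell_1(\omega_1)$. So the weak\* topology in Corollary 1(ii) cannot be replaced by the weak topology, even for closed sets.

**Proof.** Split each summand into two copies of $\ell_1(\omega_1)$ and write $x=(u_n,v_n)_{n\ge1}$. Let $e_{n,\gamma}$ and $e'_{n,\gamma}$, $\gamma<\omega_1$, be the unit vectors in the two halves of the $n$th block. For $n\ge2$, let $(d_{n,\gamma})_{\gamma<\omega_1}$ list the unit vectors of the first $n-1$ blocks and their negatives, each uncountably often. Define bounded operators by $L_1=0$ and

$$L_nx=2\sum_\gamma v_n(\gamma)d_{n,\gamma}\quad(n\ge2),\qquad R_N=I+L_1+\dots+L_N.$$

The operator $R_N-I$ is nilpotent, so $R_N$ is invertible. Choose $\varepsilon_n>0$ with $\varepsilon_n\|R_N^{-1}\|\le2^{-n}$ for all $N\le n$, and put

$$S=\{x\in X:\ \|u_n\|\le1\text{ and }v_n(\gamma)=\varepsilon_n|u_n(\gamma)|\text{ for all }n,\gamma\}.$$

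This set is closed in $X$ under coordinatewise convergence of nets, so it is weakly closed.

On $S$ we have $\|L_nx\|\le2\varepsilon_n$. Hence the $R_N$ converge uniformly on $S$ to a weak-to-weak continuous map $\Phi$, and

$$\|R_N^{-1}\Phi(x)-x\|\le2^{1-N}\qquad(x\in S). \tag{8}$$

We show that $A_0=\Phi(S)$ is weakly closed. Suppose that a net $\Phi(x_i)$ converges weakly to $z$. By (8) and the weak lower semicontinuity of the norm,

$$\|R_N^{-1}z-R_M^{-1}z\|\le2^{1-N}+2^{1-M}.$$

So $R_N^{-1}z$ converges in norm to some $x$, and a second use of (8) shows that $x_i\to x$ weakly. Thus $x\in S$ and $z=\Phi(x)$.

Now let $f$ be a normal to $A_0$ at $\Phi(x)$, where $x=(u_n,v_n)\in S$. Let $m_n$ be the supremum of $|f|$ over the unit vectors of the $n$th block. For all large $n$ we have $\|u_n\|<1$. Given such an $n$ and a signed unit vector $d$ of an earlier block, choose $\gamma$ with $d_{n,\gamma}=d$ and $u_n(\gamma)=0$. This is possible because $u_n$ has countable support. For small $t>0$, both points $x+t(\pm e_{n,\gamma}+\varepsilon_ne'_{n,\gamma})$ lie in $S$. Therefore

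$$\pm e_{n,\gamma}+\varepsilon_n(e'_{n,\gamma}+2d)\in T(A_0,\Phi(x)).$$

Applying $f$ and adding the two inequalities gives $2f(d)\le-f(e'_{n,\gamma})\le m_n$. Hence $2\max_{k<n}m_k\le m_n$ for all large $n$. Since $m_n\le\|f\|$, every $m_k$ is zero, and so $f=0$. Thus $P(A_0,a)=X$ for all $a\in A_0$.

By (8) with $N=1$, every coordinate of a point of $A_0$ has modulus at most $2$. Hence $A=A_0\cup(A_0+5e_{1,0})$ is disconnected. It is weakly closed, and all its pseudotangent cones equal $X$. In the $c_0$-sum, $S$ is bounded, and therefore so is $A$. $\square$

We leave three questions open.

(i) Does Corollary 2 remain true for weak\* compact sets in an arbitrary dual space?

(ii) Does (6) hold for every closed set with no visually independent Cantor subset?

(iii) Is every closed, weakly Lindelöf, pseudoconvex subset of a Banach space convex?
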